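\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\alg}{\texttt{IE-SCB}}

\title{\textbf{Below the $\sqrt T$ Barrier Without Diversity: Minimax Regret of Stochastic Contextual Linear Bandits with a Bounded Reward Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Sankararaman (2022) state that $K$-armed linear bandits with stochastic, well-conditioned contexts in $\mathbb R^d$ admit instance-independent $\polylog(T)$ regret. We show that this is false as stated, even for contexts uniform on a cube, and we determine what is true under one extra, scalar hypothesis: the mean reward of a random context has a density bounded by $L$. With no assumption on the mean, covariance, smoothness or shape of the law of the i.i.d.\ bounded contexts, the minimax regret grows as $T^{1/(K+2)}$, up to a logarithm. It is therefore polylogarithmic once $K\ge\log T$. If the contexts have kurtosis at most $\kappa$, which is weaker than the usual minimum eigenvalue condition, it is $\mathcal O(KL\kappa d\log^2(KT))$ for every $K$ and $T$, and $\Theta(KL\kappa d\log T)$ as $T\to\infty$. One formula gives the minimax rate in $(d,K,L,\kappa,T)$ up to a factor $\log(KT)$. It is attained by an efficient algorithm that knows neither $L$ nor $\kappa$.
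\end{abstract}

\section{INTRODUCTION}

In a linear contextual bandit, a learner is shown $K$ vectors in $\mathbb R^d$ in each of $T$ rounds. It picks one and observes a noisy inner product of that vector with an unknown parameter $\theta^*$. For arbitrary contexts the optimal regret grows as $\sqrt T$, up to logarithms \citep{auer,chu}.

Random contexts can do better, because near-ties between arms become rare. The known logarithmic bounds combine this \emph{margin} property with \emph{diversity}: the arms that a good policy plays must span $\mathbb R^d$ in a quantitative sense. The two properties are either assumed \citep{gz,bbk,papini} or derived from regularity of the density of the whole context vector \citep{kimoh}. \citet{gs} state a bound that needs no margin at all. Their main theorem asserts regret $(d/\rho_{\min})^{3/2}\polylog(T,K,d,1/\delta)$ for every $\|\theta^*\|\le1$, whenever the contexts are independent, bounded and centered with covariance at least $\rho_{\min}I$. We will see that this statement is incorrect (Corollary~\ref{cor:false}). The question behind it remains:
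\begin{center}
\textit{How far below $\sqrt T$ do independent contexts take the regret, and which assumptions are needed?}
\end{center}

We answer it under an anti-concentration assumption in a single direction: $\ip{X}{\theta^*}$ has a density bounded by $L$, where $X$ is a random context. In all other directions $X$ may be discrete, degenerate or almost always zero. Let $\kappa\in[1,\infty]$ bound the kurtosis of the linear functionals of $X$, so that $\kappa=\infty$ is no condition. Put
\begin{equation}\label{eq:psi}
\tau=\frac{T}{K^2L^2d},\qquad \Psi(\tau)=\int_0^\tau\min\big\{u^{1/2},\,u^{1/(K+2)},\,\kappa\big\}\,\frac{du}{u}.
\end{equation}
We prove that the minimax regret $R^*(T)$ satisfies
\[
c\,KLd\,\Psi(\tau)\ \le\ R^*(T)\ \le\ C\,KLd\,\Psi(\tau)\log(KT).
\]
The upper bound always holds, and the lower bound holds in the parameter range of Theorem~\ref{thm:lower}. The three terms in \eqref{eq:psi} are three successive regimes. The rate is $\sqrt{dT}$ until $\tau=1$, grows as $T^{1/(K+2)}$ until $\tau=\kappa^{K+2}$, and is logarithmic afterwards.

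\subsection{Our Contributions}

\subsubsection{Algorithmic}
We analyze an epoch based elimination algorithm, \alg, and bound its regret in expectation and with high probability (Theorem~\ref{thm:main}). The covariance condition of \citet{gs} gives $\kappa\le1/\rho_{\min}$, so a bounded reward density restores their polylogarithmic conclusion. When $K\ge\log T$ the covariance condition can be dropped altogether. For finite $\kappa$, a final greedy phase removes the extra logarithm and gives the optimal coefficient of $\log T$, up to a universal constant (Theorem~\ref{thm:log}).

\subsubsection{Technical novelty}
The analysis of \alg\ never bounds the smallest eigenvalue of a design matrix. We show instead that the regret on a menu of $K$ arms is at most a multiple of the \emph{squared} uncertainty on a menu of $K-1$ arms. We then prove an extremal inequality that compares the two menu sizes (Section~\ref{sec:loo}). The exponent $1/(K+2)$ comes from this comparison.

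\subsubsection{Lower bounds}
One family of instances gives the lower bound in all three regimes (Theorem~\ref{thm:lower}). In it, only the arms in the lowest reward quantile carry information about the unknown directions. The family includes the uniform law on the cube, which yields the counterexample.

\section{RELATED WORK}

\paragraph{Contextual Bandits:} Worst-case rates for finitely many arms are studied by \citet{auer}, \citet{chu} and \citet{lwz}, and for adaptive menus by \citet{jin}. Our algorithm follows an established template. It eliminates arms using estimates from separate blocks of data \citep{auer}, and within a block it plays the most uncertain surviving arm without looking at the rewards. Such designs for i.i.d.\ contexts appear in \citet{ruan}, \citet{zanette} and \citet{yuoh}, where they yield square-root rates. What is new here is the analysis below $\sqrt T$.

\paragraph{Fast Rates with Stochastic Contexts:} \citet{gz} and \citet{bbk} obtain logarithmic regret from margin and diversity, in a model with one parameter per arm. \citet{hao} and \citet{papini} study the condition that optimal contexts span $\mathbb R^d$. Without it, \citet{papini} obtain $\tilde{\mathcal O}(T^{1/\alpha})$ under a margin condition with exponent $\alpha>2$, whereas a bounded density only gives $\alpha=1$. For Gaussian-perturbed contexts, \citet{kannan} prove $\tilde{\mathcal O}(\sqrt T)$ regret for the greedy rule, and \citet{raghavan} prove $\tilde{\mathcal O}(T^{1/3})$ Bayesian regret. \citet{singhvi} compute the exact Bayes regret for Gaussian contexts when $T$ is proportional to $d$.

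The closest result we know is that of \citet{kimoh}. They prove $\polylog(T)$ expected regret for the greedy rule when the contexts have a density whose logarithm has a polynomially bounded gradient. They allow dependent arms and unbounded contexts, which we do not. On the other hand, we need no density in $\mathbb R^d$, no smoothness and no diversity, and our dependence on each parameter is matched by a lower bound. To our knowledge the rate $T^{1/(K+2)}$ is new. Our lower bound uses the van Trees inequality, as \citet{gz} do, and a reduction from regret to estimation in the spirit of \citet{he}.

\section{PROBLEM SETUP}

Let $K,T\ge2$ and $\|\theta^*\|\le1$. In round $t$ the learner sees a \emph{menu} $\beta_{1,t},\dots,\beta_{K,t}\in\mathbb R^d$, chooses an arm $i_t$, and observes $y_t=\ip{\beta_{i_t,t}}{\theta^*}+\xi_t$. The noise satisfies $\E e^{s\xi_t}\le e^{s^2/2}$ for all $s$, conditionally on the past, the current menu and the chosen arm. We write $\|x\|_Q^2=x^\top Qx$. The letters $c,C$ denote positive universal constants that may change between occurrences.

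\textbf{Stochastic Assumptions:} Each menu consists of $K$ independent draws from an unknown law $\mu$ on the unit ball, and is independent of the past. For $X\sim\mu$ we assume
\begin{align}
&\ip{X}{\theta^*}\text{ has a density bounded by }L,\label{eq:dens}\\
&\E\ip Xz^4\le\kappa\big(\E\ip Xz^2\big)^2\quad\text{for all }z\in\mathbb R^d.\label{eq:kurt}
\end{align}
Condition \eqref{eq:kurt} is void when $\kappa=\infty$. Mean rewards lie in $[-1,1]$, so $L\ge1/2$ and $KL\ge1$.

\textbf{Example:} If $\E XX^\top\succeq\rho_{\min}I$, then \eqref{eq:kurt} holds with $\kappa=1/\rho_{\min}$, because $\ip Xz^4\le\ip Xz^2$ for unit $z$. For the uniform law on $[-1/\sqrt d,1/\sqrt d]^d$ one can take $\kappa=3$ and $L=\sqrt{3d}/\|\theta^*\|$. Here we use that a log-concave density on $\mathbb R$ with unit variance is at most $1$ \citep[Lemma 5.5]{lv}.

\textbf{Performance Metric:} The regret is
\[
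R(T)=\sum_{t=1}^T\max_{j\le K}\ip{\beta_{j,t}-\beta_{i_t,t}}{\theta^*}.
\]
The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $\E R(T)$ over all instances satisfying the above assumptions with the given $d,K,L,\kappa$.

\section{Interval Elimination for Stochastic Contextual Bandits (\alg)}

An \emph{interval rule} assigns to each context $x$, measurably, a nonempty interval $J(x)=[\lo(x),\up(x)]$. Given a menu $x_1,\dots,x_k$, arm $i$ is a \emph{candidate} if $\up(x_i)\ge\max_j\lo(x_j)$. Every menu has a candidate, and shrinking the intervals can only remove candidates.

The algorithm works in epochs of doubling length and keeps one interval rule per epoch. It plays the candidate that is least covered by the contexts already played in the current epoch. At the end of the epoch it shrinks the intervals by \emph{clipping}. To clip $[a,b]$ to an interval $J$ is to replace $a$ and $b$ by their nearest points in $J$. The result is a nonempty subinterval of $J$ that has length at most $b-a$ and contains $[a,b]\cap J$.

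\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, slack $\delta\in(0,1/2]$
\STATE $\gamma\gets1+\sqrt{2\log(6KT^2/\delta)}$, and $J_0(x)\gets[-1,1]$ for all $x$
\FOR{epochs $m=0,1,2,\dots$ (stopping after round $T$)}
\STATE $A\gets I$, $b\gets0$
\FOR{$t=2^m,\dots,2^{m+1}-1$}
\STATE Among the candidates under $J_m$, play the first arm $i_t$ that maximizes $\|\beta_{i,t}\|_{A^{-1}}$
\STATE $A\gets A+\beta_{i_t,t}\beta_{i_t,t}^\top$, \ $b\gets b+y_t\beta_{i_t,t}$
\ENDFOR
\STATE $A_m\gets A$, \ $\widehat\theta_m\gets A^{-1}b$
\STATE $J_{m+1}(x)\gets$ the interval $\ip x{\widehat\theta_m}\pm\gamma\|x\|_{A_m^{-1}}$, clipped to $J_m(x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Intervals are evaluated only at the contexts that appear, from the stored pairs $(A_m^{-1},\widehat\theta_m)$. A round therefore takes $\mathcal O(Kd^2\log T)$ operations.

\section{Regret Guarantee for \alg}

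Recall $\tau$ and $\Psi$ from \eqref{eq:psi}, and let $D=d+\log(\log(2T)/\delta)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:dens} and \eqref{eq:kurt}, with probability at least $1-\delta$, \alg\ satisfies
\[
R(T)\le C\,KLD\,\Psi(\tau)\log(KT/\delta).
\]
With $\delta=1/T$ it satisfies $\E R(T)\le C\,KLd\,\Psi(\tau)\log(KT)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
If $d\ge2$, $L\ge\sqrt{2d}$, $\kappa\in[9,\infty]$ and $T\ge2K^2d^2$, then
\[
R^*(T)\ge c\,KLd\,\Psi(\tau).
\]
This holds even if the noise is standard Gaussian and $\mu$ is centered and known to the learner.
\end{theorem}

For finite $\kappa$ the two bounds can be brought together. Let $N$ be the least integer of the form $2^{m_0}-1$ with $N\ge L^2d(16\kappa)^{7K}$. By \emph{\alg\ with a greedy finish} we mean the following. Run \alg\ with horizon $N$ and slack $1/N$. In each later epoch $m\ge m_0$, play the first arm maximizing $\ip{\beta_{i,t}}{\widehat\theta_{m-1}}$, and compute $A_m$ and $\widehat\theta_m$ as before. Unlike \alg, this variant uses $L$ and $\kappa$.

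\begin{theorem}\label{thm:log}
If $\kappa<\infty$, then for every $T$, \alg\ with a greedy finish satisfies
\[
\E R(T)\le C\,KL\kappa d\,\big(\log T+\log^2N\big).
\]
Consequently, for $d\ge2$, $L\ge\sqrt{2d}$ and $9\le\kappa<\infty$,
\[
c\,KL\kappa d\le\liminf_{T\to\infty}\frac{R^*(T)}{\log T}\le\limsup_{T\to\infty}\frac{R^*(T)}{\log T}\le C\,KL\kappa d.
\]
\end{theorem}

The proofs are in the Appendix. Although $N$ is exponential in $K$, the additive term in Theorem~\ref{thm:log} is polynomial in all parameters.

\begin{remark}[No diversity]
For $\kappa=\infty$ and $\tau\ge1$ we have $\Psi(\tau)=2+(K+2)(\tau^{1/(K+2)}-1)$. Up to a logarithm, the minimax regret thus grows as $T^{1/4}$ with two arms, $T^{1/5}$ with three, and so on. For $K\ge\log T$, every law satisfying \eqref{eq:dens} has $\E R(T)\le CKLd\log T\log(KT)$.
\end{remark}

\begin{remark}[The covariance condition]
We always have $\Psi(\tau)\le2+\kappa\log T$. If $\E XX^\top\succeq\rho_{\min}I$, then with probability at least $1-\delta$,
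\[
R(T)\le C\,\frac{KLD}{\rho_{\min}}\log T\,\log(KT/\delta).
\]
This is the corrected form of the theorem of \citet{gs}. It needs neither centered contexts nor their lower bound on $d$. Under that lower bound, $D\le Cd$.
\end{remark}

\subsection{Special Case: Uniform Contexts}

\begin{corollary}\label{cor:false}
Let $\mu$ be uniform on $[-1/\sqrt d,1/\sqrt d]^d$.
\begin{enumerate}
\item[(a)] If $\theta^*\ne0$, then \alg\ with $\delta=1/T$ has $\E R(T)\le CKd^{3/2}\log T\log(KT)/\|\theta^*\|$.
\item[(b)] Let the noise be standard Gaussian, $T$ be large and $d=\lceil\log^3T\rceil$. For $K=2$, every algorithm has $\E R(T)\ge c\sqrt{dT}$ at some $\|\theta^*\|\le1$. For $K=\lfloor\sqrt T/(2d)\rfloor$, the same holds at some $\theta^*$ with $1/\sqrt2\le\|\theta^*\|\le1$.
\end{enumerate}
\end{corollary}

The instances in (b) satisfy the hypotheses of the main theorem of \citet{gs}, with $\rho_{\min}=1/(3d)$ and $\delta=1/T$. Since $R(T)\le2T$, that theorem would give $\E R(T)\le\polylog(T)$. So it is false, and a lower bound on $\|\theta^*\|$ alone does not repair it. One faulty step is in their analysis of shifted OFUL. There the probability that $|\ip{\theta^*}{\beta_1-\beta_2}|$ is small is bounded by the probability that $\|\beta_1-\beta_2\|$ is small, but Cauchy--Schwarz gives the reverse inequality.

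\subsection{Proof Sketch}

We ignore logarithms here.

\textit{Uncertainty after an epoch:} After an epoch of length $n$, the longest candidate interval in a fresh menu has expected squared length $v\lesssim d/n$. This holds for every $\mu$.

\textit{Regret in one round:} The usual argument bounds the regret of a round by $\sqrt v$. Section~\ref{sec:loo} improves this to
\begin{equation}\label{eq:Phi}
\Phi(v)=\min\Big\{\sqrt v,\ (KL)^{\frac K{K+2}}v^{\frac{K+1}{K+2}},\ KL\kappa v\Big\}.
\end{equation}

\textit{Total regret:} Summing over rounds gives $\int_0^T\Phi(d/t)\,dt=KLd\,\Psi(\tau)$.

\section{Leaving One Arm Out}\label{sec:loo}

This section concerns a single round. Fix an interval rule $J$ and a function $w(x)=\|x\|_Q$, with $Q\succeq0$, such that $\up(x)-\lo(x)\le w(x)$ for all $x$. Let $X_1,\dots,X_K$ be i.i.d.\ from $\mu$ and let $Z_i=\ip{X_i}{\theta^*}$. For $k\le K$, let $W_k$ be the largest value of $w$ among the candidates of the menu $X_1,\dots,X_k$. The loss of the worst candidate, on the event that all intervals are correct, is
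\[
r=\ind\{Z_j\in J(X_j)\text{ for all }j\le K\}\cdot\max\Big\{\max_{j\le K}Z_j-Z_i:\ i\text{ is a candidate of }X_1,\dots,X_K\Big\}.
\]

\begin{proposition}\label{prop:one}
Under \eqref{eq:dens} and \eqref{eq:kurt}, $\E r\le C\,\Phi(\E W_K^2)$.
\end{proposition}

A loss requires a near-tie, and near-ties are unlikely. One cannot simply multiply $W_K$ by the probability of a near-tie, because an uncertain arm may be a candidate only when a near-tie occurs. Deleting an arm removes this dependence.

\begin{lemma}\label{lem:delete}
We have $r\le2W_K$. Moreover, for every $\varepsilon\in(0,\infty]$,
\[
\E\big[r\,\ind\{W_K\le\varepsilon\}\big]\le8KL\,\E\min\{W_{K-1},\varepsilon\}^2.
\]
\end{lemma}

Conditioning on all variables but one in order to rule out near-ties is familiar from isolation arguments \citep{bv}. The price here is that $W_{K-1}$ may be much larger than $W_K$, since the deleted arm may have been eliminating a very uncertain one. The next lemma controls this effect. It needs no assumption on $\mu$.

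\begin{lemma}\label{lem:add}
Let $G$ be a measurable set of contexts, and let $\pi_k$ be the probability that the menu $X_1,\dots,X_k$ has a candidate in $G$. For every $p\in(0,1]$,
\[
\pi_{K-1}\le\frac{\pi_K}p+\min\big\{p^{K-1},\ (K-1)\,\mu(G)\,p^{K-2}\big\}.
\]
\end{lemma}

The idea is that a new arm preserves a candidate in $G$ with probability at least $p$, unless all $K-1$ old arms lie in one fixed set of measure at most $p$. Appendix~\ref{app:one} proves all three statements.

\begin{remark}[Laws that change over time]
Suppose the law of round $t$ depends on the past, subject to \eqref{eq:dens} and \eqref{eq:kurt}. Use the confidence ellipsoid of \citet[Theorem 2]{oful}, with slack $1/T$, as the interval rule, and play the widest candidate. The squared radius is $\mathcal O(d\log T)$, and their Lemma 11 then bounds the sum of the squared played widths by $\mathcal O(d^2\log^2T)$. Proposition~\ref{prop:one} and the concavity of $\Phi$ give $\E R(T)\le CT\,\Phi(d^2\log^2T/T)+2$. The same three regimes therefore hold in this model, with a worse dependence on $d$.
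\end{remark}

\section{Conclusion and Future Work}

Stochastic contexts with a well-conditioned covariance do not by themselves beat $\sqrt T$. Independent arms with a bounded reward density do, and the regret becomes polylogarithmic if there are many arms or the kurtosis is bounded. Two questions remain open. Our bounds differ by a factor of up to $\log(KT)$, which we have removed only for finite $\kappa$ and large $T$. Also, Lemma~\ref{lem:add} uses that the arms of a menu share one law, and we have not determined the rate for independent arms with different laws.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

We use the following standard bounds. Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\bar Y_t$, and let $\ell>0$. Each of
\begin{equation}\label{eq:chern}
\sum_tY_t\le2\sum_t\bar Y_t+\ell,\qquad\sum_t\bar Y_t\le2\sum_tY_t+2\ell
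\end{equation}
holds with probability at least $1-e^{-\ell}$. This follows from Markov's inequality, since $e^{Y_t-2\bar Y_t}$ and $e^{\bar Y_t/2-Y_t}$ have conditional mean at most $1$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The intervals are correct:} Condition on the epochs before $m$ and on all menus of epoch $m$. This fixes the contexts $x_t=\beta_{i_t,t}$ played in epoch $m$, because the choices do not use the rewards of that epoch. Future menus are independent of the past, so each $\xi_t$ remains sub-Gaussian given the earlier noise. For fixed $x$,
\[
\ip x{\widehat\theta_m-\theta^*}=\sum_tx^\top A_m^{-1}x_t\,\xi_t-x^\top A_m^{-1}\theta^*.
\]
The squared coefficients of the $\xi_t$ sum to at most $\|x\|^2_{A_m^{-1}}$. The last term is at most $\|x\|_{A_m^{-1}}$ in absolute value, since $A_m\succeq I$. Hence, conditionally,
\begin{equation}\label{eq:tail}
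\PP\Big(|\ip x{\widehat\theta_m-\theta^*}|>(1+s)\|x\|_{A_m^{-1}}\Big)\le2e^{-s^2/2}\qquad(s\ge0).
\end{equation}
The contexts of later epochs are independent of $(A_m,\widehat\theta_m)$. Take a union bound over the at most $KT^2$ pairs of a context and an earlier epoch. With probability at least $1-\delta/3$, every interval used by the algorithm contains the corresponding mean reward. On this event $R(T)\le2+\sum_{t=2}^Tr_t$, where $r_t\in[0,2]$ is the variable $r$ of Section~\ref{sec:loo} for the menu and the interval rule of round $t$.

\paragraph{Regret in one epoch:} For a completed epoch $m$, define
\begin{equation}\label{eq:am}
a^{(m)}=\E_{\rm menu}\max\big\{\|X_i\|^2_{A_m^{-1}}:\ i\text{ is a candidate under the rule of epoch }m\big\},
\end{equation}
where the expectation is over a fresh menu only. Given the earlier epochs, the candidate sets of epoch $m$ are i.i.d. So Lemma~\ref{lem:design} below gives
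\begin{equation}\label{eq:amtail}
\PP\big(a^{(m)}>C(d+\ell)2^{-m}\big)\le e^{-\ell}\qquad(\ell>0).
\end{equation}
The interval $J_{m+1}(x)$ has length at most $w(x)=2\gamma\|x\|_{A_m^{-1}}$, and candidates under $J_{m+1}$ are candidates under $J_m$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so $\Phi(sv)\le s\Phi(v)$ for $s\ge1$. By Proposition~\ref{prop:one}, every round $t$ of epoch $m+1$ satisfies
\[
\E[r_t\mid\text{past}]\le C\gamma^2\,\Phi(a^{(m)}).
\]
For these rounds $2^m>t/4$.

\paragraph{Total regret:} The substitution $u=t/(K^2L^2d)$ gives
\[
1\le\Phi(d)\le\sum_{t=1}^T\Phi(d/t)\le\int_0^T\Phi(d/t)\,dt=KLd\,\Psi(\tau).
\]
Apply \eqref{eq:amtail} to each completed epoch with $\ell=\log(3\log_2(2T)/\delta)$. With probability at least $1-\delta/3$, the conditional means of the $r_t$ sum to at most
\[
C\gamma^2\sum_t\Phi(CD/t)\le C\gamma^2\frac Dd\sum_t\Phi(d/t)\le C\gamma^2KLD\,\Psi(\tau).
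\]
Now apply the first bound in \eqref{eq:chern} to $r_t/2$ with $\ell=\log(3/\delta)$. Since $\gamma^2\le C\log(KT/\delta)$, this proves the first claim.

For the second claim, \eqref{eq:amtail} gives $\E a^{(m)}\le Cd\,2^{-m}$. Jensen's inequality then gives $\E r_t\le C\gamma^2\Phi(d/t)$. The event that some interval is wrong contributes at most $2T\delta=2$. \qed

\section{Uncertainty After One Epoch}

The elliptical potential argument \citep{oful} bounds the quantity below by about $d\log n/n$. Applying it on each doubling of time and iterating removes the logarithm.

\begin{lemma}\label{lem:design}
Let $S,S_1,S_2,\dots$ be i.i.d.\ finite nonempty subsets of the unit ball. Put $M_0=I$, let $x_t$ maximize $\|x\|_{M_{t-1}^{-1}}$ over $S_t$, and put $M_t=M_{t-1}+x_tx_t^\top$. Let $a_t=\E_S\max_{x\in S}\|x\|^2_{M_t^{-1}}$. For $n=2^m$ and $\ell>0$, we have $a_n\le C(d+\ell)/n$ with probability at least $1-e^{-\ell}$.
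\end{lemma}

\begin{proof}
Put $z_j=2^ja_{2^j}$ and $\ell_j=\ell+1+m-j$. Fix $0\le j<m$ and $s=2^j$, and let sums run over $s<t\le2s$. The variable $g_t=\|x_t\|^2_{M_{t-1}^{-1}}\in[0,1]$ has conditional mean $a_{t-1}\ge a_{2s}$. The variable $\|x_t\|^2_{M_s^{-1}}\in[0,1]$ has conditional mean at most $a_s$. By \eqref{eq:chern}, with probability at least $1-2e^{-\ell_j}$,
\[
s\,a_{2s}\le2\sum g_t+2\ell_j,\qquad\sum\|x_t\|^2_{M_s^{-1}}\le2z_j+\ell_j.
\]
Since $g\le2\log(1+g)$ on $[0,1]$, the AM--GM inequality for eigenvalues gives
\[
\sum g_t\le2\log\det(M_s^{-1}M_{2s})\le2d\log\Big(1+\frac1d\sum\|x_t\|^2_{M_s^{-1}}\Big).
\]
Using $\log(1+y)\le y/32+3$, we obtain
\[
z_{j+1}\le8d\log\Big(1+\frac{2z_j+\ell_j}d\Big)+4\ell_j\le\frac{z_j}2+24d+5\ell_j.
\]
The failure probabilities sum to at most $e^{-\ell}$. Since $z_0\le1$, iteration gives
\[
z_m\le1+48d+5\sum_{j<m}2^{j+1-m}\ell_j\le C(d+\ell).\qedhere
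\]
\end{proof}

\section{Proofs for Section~\ref{sec:loo}}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Suppose all $K$ intervals are correct, and let $Z_*=\max_jZ_j$. The best arm is a candidate. The interval of every candidate contains the point $\max_j\lo(X_j)$. So the mean rewards of all candidates lie in $[Z_*-2W_K,Z_*]$, and $r\le2W_K$.

For each $k$, let $Z_{-k}=\max_{j\ne k}Z_j$. Let $W_{-k}$ be the largest value of $w$ among the candidates of the menu with arm $k$ deleted, and put $Y_k=\min\{W_{-k},\varepsilon\}$.

Suppose $r>0$ and $W_K\le\varepsilon$. Then there are at least two candidates. Let $i$ be a candidate with $w(X_i)=W_K$, and let $k$ be another candidate. Arm $i$ remains a candidate when $k$ is deleted, so $Y_k\ge W_K$. Both $Z_k$ and $Z_{-k}\in[Z_i,Z_*]$ lie in $[Z_*-2W_K,Z_*]$. Therefore
\[
r\,\ind\{W_K\le\varepsilon\}\le\sum_{k=1}^K2Y_k\,\ind\{|Z_k-Z_{-k}|\le2Y_k\}.
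\]
The pair $(Y_k,Z_{-k})$ is independent of $Z_k$. By \eqref{eq:dens}, the $k$-th term has expectation at most $8L\,\E Y_k^2$. Finally, $W_{-k}$ has the law of $W_{K-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
The sets $H_s=G\cup\{x:\lo(x)\le s\}$ increase with $s\in\mathbb R$. Consider a menu that meets $G$, and let $s$ be the largest value of $\up$ among its contexts in $G$. These contexts all have $\lo\le s$. So the menu has a candidate in $G$ if and only if all its contexts lie in $H_s$.

Let $\mathcal E$ be the event that $X_1,\dots,X_{K-1}$ has a candidate in $G$, and let $\hat s$ be the corresponding value of $s$. Adding an arm cannot decrease $s$. So if $\mathcal E$ holds and $X_K\in H_{\hat s}$, the full menu has a candidate in $G$. By independence,
\[
\pi_K\ge\E\big[\ind_{\mathcal E}\,\mu(H_{\hat s})\big]\ge p\,\PP\big(\mathcal E,\ \mu(H_{\hat s})>p\big).
\]
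Let $H$ be the union of the sets $H_s$ with $\mu(H_s)\le p$. It is an increasing union, so $\mu(H)\le p$. On $\mathcal E\cap\{\mu(H_{\hat s})\le p\}$, all of $X_1,\dots,X_{K-1}$ lie in $H$ and at least one lies in $G$. The probability of this is at most $p^{K-1}$, and also at most $(K-1)\mu(G)p^{K-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $v=\E W_K^2$. We bound $\E r$ by a multiple of each term in \eqref{eq:Phi}. The first is immediate: $\E r\le2\E W_K\le2\sqrt v$. For the others we may assume $v>0$. We apply Lemma~\ref{lem:add} to $G=\{w^2>y\}$, for which $\pi_k=\PP(W_k^2>y)$.

\emph{Second term.} We may assume $K^2L^2v\le1$, since otherwise the first term is smaller. Integrating Lemma~\ref{lem:add} over $0<y<\varepsilon^2$ gives
\[
\E\min\{W_{K-1},\varepsilon\}^2\le v/p+\varepsilon^2p^{K-1}.
\]
Also $\E[r\ind\{W_K>\varepsilon\}]\le2v/\varepsilon$. Take $p=(K^2L^2v)^{1/(K+2)}$ and $\varepsilon=p/(KL)$. By Lemma~\ref{lem:delete},
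\[
\E r\le\frac{10KLv}p+\frac{8p^{K+1}}{KL}=18\,(KL)^{\frac K{K+2}}v^{\frac{K+1}{K+2}}.
\]

\emph{Third term.} Let $\kappa<\infty$. Put $\omega=\E w(X)^2$, $S(y)=\mu(w^2>y)$ and $b=1/(16\kappa)$. The function $w^2$ is a sum of squares of linear functionals. So \eqref{eq:kurt} and Minkowski's inequality give
\begin{equation}\label{eq:mink}
\E w(X)^4\le\kappa\omega^2.
\end{equation}
Hence $S(y)\le\kappa\omega^2/y^2$, and
\[
\int_0^\infty\min\{b,S(y)\}\,dy\le2\omega\sqrt{\kappa b}=\omega/2.
\]
Since $\int S=\omega$, it follows that $\int S\,\ind\{S>b\}\ge\omega/2$. Therefore
\begin{equation}\label{eq:min}
v\ge\E\min_{i\le K}w(X_i)^2=\int_0^\infty S(y)^K\,dy\ge b^{K-1}\omega/2.
\end{equation}
Take $p=b/2$ in Lemma~\ref{lem:add}. As $K-1\le2^{K-2}$, the last term there is at most $b^{K-2}\min\{b,S(y)\}$. Integrating over $y>0$ and using \eqref{eq:min},
\[
\E W_{K-1}^2\le2v/b+b^{K-2}\omega/2\le3v/b=48\kappa v.
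\]
Lemma~\ref{lem:delete} with $\varepsilon=\infty$ gives $\E r\le384\,KL\kappa v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:false}}

\paragraph{The instances:} Let $d\ge2$, $L\ge\sqrt{2d}$ and $p\in(0,1]$. Let $\alpha$ be uniform on $[-1,1]$, and let $\zeta$ be independent and uniform on $[-1,1]^{d-1}$. Put $\chi=\ind\{\alpha\le2p-1\}$, and let $\mu_p$ be the law of $(\alpha,\chi\zeta)/\sqrt d$. This law is centered, and $\mu_1$ is uniform on the cube. For $\varphi\in\mathbb R^{d-1}$ with $\|\varphi\|\le p/(16K)$, let
\[
\theta_\varphi=\frac{\sqrt d}L(1,\varphi),\qquad Z^\varphi=\alpha+\chi\ip\zeta\varphi.
\]
Then $\sqrt d/L\le\|\theta_\varphi\|\le1$, and the mean reward of a context is $Z^\varphi/L$. The noise is standard Gaussian.

Each of the events $\chi=0$ and $\chi=1$ contributes at most $1/2$ to the density of $Z^\varphi$, so \eqref{eq:dens} holds. For $z=(z_1,z')$, put $s_1=z_1^2/3$ and $s_2=p\,\E\ip\zeta{z'}^2$. The variable $z_1\alpha+\chi\ip\zeta{z'}$ has second moment $s_1+s_2$ and fourth moment at most $\frac95s_1^2+18s_1s_2+\frac3ps_2^2$. So \eqref{eq:kurt} holds with $\kappa=9/p$.

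\begin{proposition}\label{prop:lower}
For every algorithm and every $T$, some instance $(\mu_p,\theta_\varphi)$ has
\[
\E R(T)\ge c\,\frac{KLd}p\log\big(1+\tau p^{K+2}\big).
\]
\end{proposition}

The proof uses two lemmas. The first says that no choice of arm is good for two different parameters. For a menu from $\mu_p$, define
\[
\Gamma(\varphi,\varphi')=\max_iZ_i^\varphi+\max_iZ_i^{\varphi'}-\max_i\big(Z_i^\varphi+Z_i^{\varphi'}\big)\ge0.
\]
Whichever arm is played, its regrets under $\theta_\varphi$ and $\theta_{\varphi'}$ add up to at least $\Gamma/L$.

\begin{lemma}\label{lem:pair}
If $\|\varphi\|,\|\varphi'\|\le p/(16K)$, then $\E\,\Gamma(\varphi,\varphi')\ge cKp^{K-1}\|\varphi-\varphi'\|^2$.
\end{lemma}

\begin{proof}
First let $p=1$. Put $Y_i=\ip{\zeta_i}{\varphi+\varphi'}/2$, $V_i=\ip{\zeta_i}{\varphi-\varphi'}/2$ and $U_i=\alpha_i+Y_i$. Then $Z_i^\varphi=U_i+V_i$ and $Z_i^{\varphi'}=U_i-V_i$. If $U_1=\max_iU_i$, then
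\[
\Gamma\ge|V_1-V_2|-(U_1-U_2).
\]
Let $\eta=\|\varphi-\varphi'\|/\sqrt{24}\le1/(4K)$, which is half the standard deviation of $V_1-V_2$. The kurtosis of $V_1-V_2$ is at most $3$, so the Paley--Zygmund inequality gives $\PP(|V_1-V_2|\ge\eta)\ge3/16$. Chebyshev's inequality gives $\PP(|Y_i|>1/(4K))\le1/48$. So with probability at least $1/8$, we have $|V_1-V_2|\ge\eta$ and $|Y_1|,|Y_2|\le1/(4K)$.

Given such $\zeta_1,\zeta_2$, the variables $U_1,U_2$ are independent with density $1/2$ on $[1-\frac1K,1-\frac1{4K}]$. Thus the event
\[
1-\tfrac1K\le U_2\le1-\tfrac1{2K},\qquad0<U_1-U_2\le\eta/2
\]
has conditional probability $\eta/(16K)$. For $j\ge3$ we have $\PP(U_j\ge1-1/K)\le(1/K+\E|Y_j|)/2\le1/K$. So, independently, all other arms have $U_j<1-1/K$ with probability at least $1/e$. When all this happens, arms $1$ and $2$ are first and second in $U$, and $\Gamma\ge\eta/2$. The corresponding events for the $K(K-1)$ ordered pairs of arms are disjoint. Hence $\E\Gamma\ge cK\eta^2$.

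For general $p$, restrict to the event that all arms have $\chi=1$, which has probability $p^K$. Given this event, $Z_i^\varphi=p-1+p(\alpha_i'+\ip{\zeta_i}{\varphi/p})$ with the $\alpha'_i$ independent and uniform on $[-1,1]$. The first case gives $\E\Gamma\ge p^K\cdot p\cdot cK\|\varphi-\varphi'\|^2/p^2$.
\end{proof}

The second lemma says that information is rarely cheap. Call arm $i$ \emph{cheap} if $\chi_i=1$ and $Z^\varphi_i\ge\max_jZ_j^\varphi-p/K$.

\begin{lemma}\label{lem:cheap}
If $\|\varphi\|\le p/(16K)$, a menu contains a cheap arm with probability at most $Cp^K$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $Z=Z^\varphi$. It is $1$-Lipschitz, $F(Z)$ is uniform on $[0,1]$, and $F(2p-1)\le p$. The expected number of cheap arms is at most $K\,\E[\chi\,(F(Z)+p/K)^{K-1}]$. The event $Z\le2p-1$ contributes at most
\[
K\int_0^p(s+p/K)^{K-1}ds\le ep^K.
\]
Given $Y=\ip\zeta\varphi$, the event $\{\chi=1,\ Z>2p-1\}$ has probability at most $|Y|/2$, and on it $F(Z)\le p+|Y|$. It therefore contributes at most
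\[
\frac K2\,\E\big[|Y|(p+p/K+|Y|)^{K-1}\big]\le\frac e2\,p^K\,\E\Big[\frac{K|Y|}pe^{K|Y|/p}\Big]\le Cp^K.
\]
The last step holds because $KY/p$ is $(1/16)$-sub-Gaussian, by Hoeffding's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Draw the coordinates of $\varphi$ independently from the density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, where $b=p/(16K\sqrt d)$. This density has Fisher information $\pi^2/b^2$. Let $\bar R$ be the expected regret over $T$ rounds under this prior, and put
\[
y=\frac{p\bar R}{KLd},\qquad h=\frac{p^{K+2}}{K^2L^2d}.
\]
Let $n_t$ count the plays of arms with $\chi=1$ in the first $t$ rounds. Each such play that is not cheap costs at least $p/(KL)$. By Lemma~\ref{lem:cheap},
\[
\frac{\E n_t}{L^2}\le\frac{Ctp^K+KL\bar R/p}{L^2}=\frac{K^2d}{p^2}(Cth+y).
\]

The likelihood of the history $\mathcal H_t$ of the first $t$ rounds depends on $\varphi$ only through the Gaussian reward densities. So its Fisher information for $\varphi_j$, averaged over the prior, is at most $\E n_t/L^2$. The van Trees inequality \citep{gl} states that the Bayes mean squared error of any estimator of a scalar parameter is at least the reciprocal of the sum of the averaged Fisher information of the data and that of the prior. Apply it to $\varphi_j$ given the other coordinates, and then use Jensen's inequality. This gives
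\[
\E\,\mathrm{Var}(\varphi_j\mid\mathcal H_t)\ge\frac1{\E n_t/L^2+\pi^2/b^2}\ge\frac{c\,p^2}{K^2d\,(1+y+th)}.
\]

Given $\mathcal H_t$, the menu and the action of round $t+1$ are independent of $\varphi$. The expected regret of that round is therefore unchanged if $\varphi$ is replaced by an independent draw $\varphi'$ from the posterior. Averaging the two and using Lemma~\ref{lem:pair}, this regret is at least
\[
\frac{\E\,\Gamma(\varphi,\varphi')}{2L}\ge\frac{cKp^{K-1}}L\sum_{j=1}^{d-1}\E\,\mathrm{Var}(\varphi_j\mid\mathcal H_t)\ge\frac{c\,p^{K+1}}{KL\,(1+y+th)}.
\]
Sum over $t=0,\dots,T-1$ and multiply by $p/(KLd)$ to get
\[
y\ge c\sum_{t=0}^{T-1}\frac h{1+y+th}\ge c\log\frac{1+y+Th}{1+y}\ge c\big(\log(1+Th)-y\big).
\]
Hence $y\ge c\log(1+Th)$. Since $Th=\tau p^{K+2}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\tau\ge1$. Put $k=K+2$ and define $p$ by
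\[
1/p=\max\big\{1,\ \min\{\kappa/9,\ \tau^{1/k}/e\}\big\}.
\]
Then $9/p\le\kappa$, so the instances above are admissible. Also $\min\{\kappa,\tau^{1/k}\}\le9/p$. If $p=1$, then $\Psi(\tau)\le2+9\log\tau\le C\log(1+\tau)$. If $p<1$, then $\log(\tau p^k)\ge k$, and splitting the integral \eqref{eq:psi} at $1$ and $p^{-k}$ gives
\[
\Psi(\tau)\le2+\frac kp+\frac9p\log(\tau p^k)\le\frac Cp\log(1+\tau p^k).
\]
In both cases Proposition~\ref{prop:lower} gives the theorem.

If $\tau<1$, then $KLd\,\Psi(\tau)=2\sqrt{dT}$. Let $L'=\sqrt{T/(K^2d)}$, which lies in $[\sqrt{2d},L]$. Instances admissible for $L'$ are admissible for $L$, and the first case gives $R^*(T)\ge cKL'd=c\sqrt{dT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Part (a) is Theorem~\ref{thm:main} with $\kappa=3$ and $L=\sqrt{3d}/\|\theta^*\|$. For (b), apply Proposition~\ref{prop:lower} with $p=1$. Take $L=\sqrt{T/(4d)}$ when $K=2$, and $L=\sqrt{2d}$ when $K=\lfloor\sqrt T/(2d)\rfloor$. In both cases $\tau\ge1$ and $KLd\ge c\sqrt{dT}$.
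\end{proof}

\section{Proof of Theorem~\ref{thm:log}}

By Theorem~\ref{thm:main}, the first $N$ rounds cost at most $CKL\kappa d\log^2N$ in expectation. For the first claim it remains to show that each greedy epoch costs at most $CKL\kappa d$.

Fix $m\ge m_0-1$ and put $n=2^m\ge N/2$. Write
\[
q(x)=\|x\|^2_{A_m^{-1}},\qquad V(x)=\ip x{\widehat\theta_m-\theta^*},\qquad\lambda=(16\kappa)^{-K},\qquad\sigma^2=\frac d{\lambda n}.
\]
Then $L\sigma\le2\lambda^3$ by the choice of $N$, and $K^3\kappa\lambda\le1$. Let $X_1,\dots,X_K$ be a fresh menu with mean rewards $Z_i$, and let $X_*$ be its best context. Let $F$ be the distribution function of $Z_1$. Unless stated otherwise, expectations are over both the menu and the history.

\paragraph{Crude error bounds:} In a greedy epoch, regard the played arm as the only candidate. Then \eqref{eq:tail}--\eqref{eq:amtail} hold for greedy epochs too, with the same proofs. By \eqref{eq:min} applied to $w^2=q$,
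\[
a^{(m)}\ge\E_{\rm menu}\min_iq(X_i)\ge\lambda\int q\,d\mu.
\]
Together with \eqref{eq:amtail} and \eqref{eq:mink}, this gives $\E q(X_1)\le C\sigma^2$ and $\E q(X_1)^2\le C\kappa\sigma^4$. By \eqref{eq:tail},
\[
\E|V(X_1)|\le C\sigma,\qquad\E|V(X_1)|^3\le C\kappa\sigma^3.
\]

\paragraph{Greedy mistakes:} Suppose that the greedy arm for $\widehat\theta_m$ is not the best one. Of these two arms, let $j$ have the larger $|V(X_j)|$. The regret is at most $2|V(X_j)|$, and it is at least $|Z_j-Z_{-j}|$, where $Z_{-j}=\max_{i\ne j}Z_i$. So a mistake implies that one of the events $\mathcal M_j=\{|Z_j-Z_{-j}|\le2|V(X_j)|\}$ occurs, and the regret is at most $\sum_j2|V(X_j)|\ind_{\mathcal M_j}$.

The density of $Z_{-j}$ is at most $KLF^{K-2}$, and $F^{K-2}$ is $KL$-Lipschitz. Hence
\begin{equation}\label{eq:mistake}
\PP(\mathcal M_j\mid X_j,\widehat\theta_m)\le4KL|V(X_j)|\,\min\big\{1,\ F(Z_j)^{K-2}+2KL|V(X_j)|\big\}.
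\end{equation}
In particular, a mistake has probability at most $CK^2L\sigma\le C\lambda^2/(K\kappa)$.

\paragraph{Error on the best arm:} The last bound holds for the rule of every greedy epoch. Under the rule of epoch $m_0-1$, the best arm fails to be a candidate with probability at most $1/N\le4\lambda^7$. In either case, the best arm fails to be a candidate under the rule of epoch $m$ with probability at most $C\lambda^2/(K\kappa)$. By Cauchy--Schwarz,
\[
\E q(X_*)\le\E a^{(m)}+\Big(\frac{C\lambda^2}{K\kappa}\cdot K\,\E q(X_1)^2\Big)^{1/2}\le\frac{Cd}n.
\]
By \eqref{eq:tail}, it follows that
\begin{equation}\label{eq:best}
K\,\E\big[V(X_1)^2F(Z_1)^{K-1}\big]=\E V(X_*)^2\le Cd/n.
\end{equation}

\paragraph{Regret in epoch $m+1$:} Abbreviate $V=V(X_1)$ and $F=F(Z_1)$, and condition on $\widehat\theta_m$ for the moment. Since $F$ is uniform on $[0,1]$, Cauchy--Schwarz and \eqref{eq:kurt} give $\E[V^2\ind\{F\le1/(4\kappa)\}]\le\frac12\E V^2$. If $\E V^2>0$, then $F$ has mean at least $1/(8\kappa)$ under the probability measure proportional to $V^2d\mu$. Under any probability measure, $F$ and $F^{K-2}$ have nonnegative covariance. Therefore
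\[
\E[V^2F^{K-2}]\le8\kappa\,\E[V^2F^{K-1}],
\]
which also holds when $\E V^2=0$. Now remove the conditioning. By \eqref{eq:mistake} and \eqref{eq:best}, the expected regret of a round of epoch $m+1$ is at most
\[
8K^2L\,\E[V^2F^{K-2}]+16K^3L^2\,\E|V|^3\le\frac{CKL\kappa d}n\Big(1+\frac{K^2L\sigma}\lambda\Big)\le\frac{CKL\kappa d}n.
\]
This epoch has $2n$ rounds, and there are at most $\log_2(2T)$ epochs. This proves the first claim and the bound on the limit superior. The bound on the limit inferior follows from Theorem~\ref{thm:lower}, because $\Psi(\tau)/\log T\to\kappa$ as $T\to\infty$. \qed

\end{document}
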